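# A rate-optimal splitting method for strongly monotone systems of inclusions without Kuhn–Tucker points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of three-operator monotone inclusions in real Hilbert spaces without assuming that a Kuhn–Tucker point exists. The missing assumption is measured by a function $K$ built from Dong's characteristic operator, which is bounded exactly when such a point exists. For strongly monotone systems with a known modulus, we let the scaling factors of Dong's splitting method grow linearly. The last iterate then approaches a generalized solution with error $O(\int_{k^2}^\infty K(t)t^{-3/2}dt+1/k)$ whenever the integral is finite. For feasible strongly convex minimization, it always converges to the minimizer, and the integral improves to $(\int_{k^2}^\infty K(t)^2t^{-2}dt)^{1/2}$. In infinite dimensions, both rates are optimal among all deterministic resolvent methods on every class $K\le\psi$ with $\psi$ nondecreasing and $\psi(t)/\sqrt t$ nonincreasing, although the method does not use $\psi$. We also determine exactly which such growth bounds allow some deterministic resolvent method to converge, for monotone systems, strongly monotone systems, and convex problems with bounded domain.

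*Keywords:* Monotone inclusion; Characteristic operator; Splitting methods; Constraint qualification; Oracle complexity

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. This article deals with the system

$$0\in \bar A_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\quad i=1,\dots,n, \tag{1}$$

in which $\bar A_i,A_i,B$ are maximal monotone, $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. It contains the two-operator inclusion

$$0\in\bar A(x)+A(x). \tag{2}$$

If $\bar A_i=\partial\bar f_i$, $A_i=\partial f_i$ and $B=\partial g$ for closed proper convex functions, then (1) is a sufficient optimality condition for

$$\text{minimize}\quad h(x):=\bar f(x)+f(x)+g(Qx-q), \tag{3}$$

where $\bar f(x):=\sum_i\bar f_i(x_i)$, $f(x):=\sum_if_i(x_i)$ and $Qx:=\sum_iQ_ix_i$.

Dong [11] extended the Douglas–Rachford method [16] and a method of He and Han [13] to (1). He proved weak convergence for arbitrary positive scaling factors. His main hypothesis is the existence of a Kuhn–Tucker point, that is, a solution of (1) with its multipliers, and he describes his assumptions as the weakest possible. This hypothesis remains standard, also in recent work such as [1]. However, it can fail while the underlying minimization problem or variational inequality has a unique solution. Examples are degenerate semidefinite constraints, and state constraints in optimal control, whose multipliers are only measures.

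We ask how far the hypothesis can be weakened, and what weakening it costs. With Dong's characteristic operator $T$, set

$$K(t):=\inf\{\|z\|+t\|r\|: r\in T(z)\},\qquad t\ge1. \tag{4}$$

This function records how large an approximate Kuhn–Tucker point must be to have a small residual. It is bounded if and only if (1) is solvable, and it is $O(\sqrt t)$ for every feasible strongly monotone system. Between these extremes we consider bounds $\psi$ with $\psi$ nondecreasing and $\psi(t)/\sqrt t$ nonincreasing, and we put

$$E_1(\psi;t):=\int_t^\infty\frac{\psi(s)}{s^{3/2}}\,ds,\qquad E_2(\psi;t):=\Big(\int_t^\infty\frac{\psi(s)^2}{s^2}\,ds\Big)^{1/2}.$$

The following table summarizes our results. It concerns all deterministic methods that access the operators through their resolvents, with no limit on memory or on the scaling factors.

| Class | Some method succeeds whenever $K=O(\psi)$ | Least worst-case error after $N$ calls when $K\le\psi$ |
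|---|---|---|
| monotone | iff $\psi$ is bounded | not treated |
| convex, feasible, bounded domain | iff $E_2(\psi;1)<\infty$ | not treated |
| strongly monotone | iff $E_1(\psi;1)<\infty$ | $\asymp E_1(\psi;N^2)$ |
| strongly convex, feasible | always | $\asymp E_2(\psi;N^2)$ |

Success is defined in Section 3. The last column refers to (2) in infinite dimensions, with modulus one. A single algorithm attains the last two rows for every $\psi$. It is Dong's method with linearly increasing scaling factors, and it needs the same resolvent evaluations per iteration. Section 8 compares these results with earlier work.

## 2. Preliminaries

In this section, we collect the properties of $K$ and fix the model of computation. Standard facts about monotone operators are taken from [3]. We write $\mathcal N_X$ for the normal cone operator of a closed convex set $X$.

Let $\bar A$ and $A$ be the product operators on $\mathcal H:=\prod_i\mathcal H_i$. For $z=(x,a,u)$ and $r=(r_1,r_2,r_3)$, the relation $r\in T(z)$ means

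$$r_1-a-Q^*u\in\bar A(x),\qquad a\in A(x+r_2),\qquad u\in B(Qx-q+r_3). \tag{5}$$

For (2), the components $u$ and $r_3$ are dropped. The operator $T$ is always maximal monotone [11, Lemma 1], and it has a zero if and only if (1) is solvable. Hence we may define

$$z(t)=(x(t),a(t),u(t)):=(I+tT)^{-1}(0),\qquad\text{so that}\quad -z(t)/t\in T(z(t)).$$

Put $S(x):=\bar A(x)+A(x)+Q^*B(Qx-q)$. We call (1) *feasible* if $\operatorname{dom}S\ne\emptyset$. If $\bar A$ is $\mu$-strongly monotone, adding the three monotonicity inequalities for (5) gives

$$\langle z-z',r-r'\rangle\ge\mu\|x-x'\|^2\qquad\text{for } r\in T(z),\ r'\in T(z'). \tag{6}$$

By (4), $K$ is nondecreasing and $K(t)/t$ is nonincreasing. In particular,

$$K(t)/\sqrt t\le E_j(K;t),\qquad j=1,2. \tag{7}$$

**Lemma 1.** *We have $\|z(t)\|\le K(t)\le2\|z(t)\|$, and $K$ is bounded if and only if (1) is solvable. If $\bar A$ is $\mu$-strongly monotone with $\mu>0$, then the following hold.*

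*(a) If (1) is feasible, then $K(t)=O(\sqrt t)$.*

*(b) If $E_1(K;1)<\infty$, then $x(t)$ converges strongly to a point $x^\dagger$, with*
$$\|x(t)-x^\dagger\|\le\sqrt{10/\mu}\;E_1(K;t),$$
*and*
$$\langle x'-x^\dagger,s'\rangle\ge\mu\|x'-x^\dagger\|^2\qquad\text{whenever } s'\in S(x'). \tag{8}$$

**Proof.** If $r\in T(z)$, then $\langle z(t)-z,z(t)+tr\rangle\le0$. So $z(t)$ lies in the ball with diameter $[z,-tr]$, and $\|z(t)\|\le\|z\|+t\|r\|$. Inserting $z(t)$ into (4) gives the other bound. A zero of $T$ bounds $K$. Conversely, if $K$ is bounded, then $z(t)$ has a weak cluster point as $t\to\infty$. It is a zero of $T$ because $z(t)/t\to0$.

If $s'\in S(x')$, there is $z'=(x',a',u')$ with $(s',0,0)\in T(z')$. By (6),

$$\mu\|x(t)-x'\|^2+t^{-1}\langle z(t)-z',z(t)\rangle\le\langle x'-x(t),s'\rangle. \tag{9}$$

Thus $\langle z(t)-z',z(t)\rangle\le t\|s'\|^2/(4\mu)$, which proves (a).

For $t\le s\le4t$, (6) gives $\mu\|x(s)-x(t)\|^2\le5K(t)\cdot2K(t)/t$. Also $K(t)/\sqrt t\le\int_t^{4t}K(s)s^{-3/2}ds$. Summing over $t,4t,16t,\dots$ proves the convergence and the bound in (b). Finally, (8) follows from (9) and $\langle z(t)-z',z(t)\rangle\ge-\|z'\|^2/4$. □

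We call $x^\dagger$ the *generalized solution*. By (8), it is the solution of (1) whenever one exists.

For (3), define
$$F_t(x,b,c):=\bar f(x)+f(x+b)+g(Qx-q+c)+\tfrac t2\|(b,c)\|^2+\tfrac1{2t}\|x\|^2.$$
By (5), this function attains its minimum $V(t)$ at $(x(t),-a(t)/t,-u(t)/t)$.

**Lemma 2.** *Let $h\not\equiv+\infty$, and let $\bar f$ be strongly convex or have bounded domain. Let $x^*$ be the minimizer of $h$ of least norm, and put $h^*:=h(x^*)$.*

*(a) Suppose that $t_k\to\infty$ and $\limsup F_{t_k}(x^k,b^k,c^k)\le h^*$. Then $\{x^k\}$ is bounded, its weak cluster points minimize $h$, $F_{t_k}(x^k,b^k,c^k)\to h^*$, and $t_k\|(b^k,c^k)\|^2\to0$.*

*(b) We have $K(t)=o(\sqrt t)$, $V(t)\to h^*$ and $h^*-V(t)\le E_2(K;t)^2$.*

*(c) If $\bar f$ is $\mu$-strongly convex, then $x(t)\to x^*$ and $\|x(t)-x^*\|\le C_\mu E_2(K;t)$, where $C_\mu$ depends only on $\mu$.*

**Proof.** (a) The three functions have continuous affine minorants. With the hypothesis on $\bar f$, this bounds $x^k$ and $t_k\|(b^k,c^k)\|^2$, so $(b^k,c^k)\to0$. Along any subsequence with $x^k\rightharpoonup x$, the sum of the first three terms of $F_{t_k}$ has lower limit at least $h(x)\ge h^*$. The other two terms are nonnegative, and all the claims follow.

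(b) Since $V(t)\le h^*+\|x^*\|^2/(2t)$, part (a) gives $V(t)\to h^*$ and $\|z(t)\|^2/t\to0$. Evaluating $F_{2t}$ at the minimizer of $F_t$ yields
$$V(2t)-V(t)\le\frac{K(t)^2}{2t}\le\int_t^{2t}\frac{K(s)^2}{s^2}\,ds.$$
Now sum over $t,2t,4t,\dots$.

(c) Put $\epsilon:=\|x(t)-x^*\|$. Strong convexity of $F_t$ in $x$ gives
$$\tfrac12(\mu+1/t)\epsilon^2\le h^*+\|x^*\|^2/(2t)-V(t),$$
so $\epsilon\to0$. Using $\|x^*\|\le K(t)+\epsilon$, part (b) and (7), we obtain $\frac\mu2\epsilon^2\le\frac32E_2(K;t)^2+E_2(K;t)\epsilon$. This implies the bound. □

**Definition 1.** A *gauge* is a nondecreasing function $\psi:[1,\infty)\to(0,\infty)$ such that $\psi(t)/\sqrt t$ is nonincreasing.

Gauges are continuous. Given $t_0\ge1$, let $t_{l+1}$ be the least $t$ with $\psi(t)=2\psi(t_l)$, as long as there is one. The sequence is infinite if and only if $\psi$ is unbounded. Put
$$U_l:=\psi(t_l),\qquad Y_l:=U_l/t_l,\qquad \varepsilon_l:=\sqrt{U_lY_l},\qquad U_{-1}:=0,\qquad Y_{-1}:=2Y_0.$$

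**Lemma 3.** *We have $t_{l+1}\ge4t_l$, $Y_{l+1}\le Y_l/2$, and*

$$U_l+tY_l\le3\psi(t)\qquad(l\ge1,\ t_{l-1}\le t\le t_l), \tag{10}$$

$$E_1(\psi;t_0)\le4\sum_{l\ge0}\varepsilon_l,\qquad E_2(\psi;t_0)^2\le4\sum_{l\ge0}\varepsilon_l^2, \tag{11}$$

$$(Y_i-Y_j)(U_j-U_i)>\Big(\frac12\sum_{l=i+1}^j\varepsilon_l\Big)^2\qquad(-1\le i<j). \tag{12}$$

**Proof.** The first two claims hold because $\psi(t)/\sqrt t$ is nonincreasing. In (10), we have $U_l\le2\psi(t)$ and $Y_l\le\psi(t)/t$. For (11), integrate the bound $\psi\le2U_l$. It holds on $[t_l,t_{l+1}]$, and on $[t_l,\infty)$ if $l$ is the last index. Finally, $(Y_{l-1}-Y_l)(U_l-U_{l-1})\ge\varepsilon_l^2/2$, so (12) follows from the Cauchy–Schwarz inequality. □

**Definition 2.** A *resolvent method* is a deterministic procedure that learns about the monotone operators only through *calls*. A call returns $(\alpha I+P)^{-1}(w)$, where $P$ is one of these operators. The choice of $P$, $\alpha>0$ and $w$, and the outputs, may depend arbitrarily on earlier answers. Each output is preceded by finitely many calls. The method may know $Q$, $q$ and the class of problems under consideration.

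## 3. Main results

In this section, we present the algorithm and state three theorems. The algorithm relies on the following assumption.

**Assumption 1.** Each $\bar A_i$ is $\mu$-strongly monotone, with a known $\mu>0$.

No relation between the domains is required. So, if $A_i$ is the strongly monotone operator in some block, we simply exchange the two names.

Choose $\alpha_1,\dots,\alpha_{n+1}>0$ and, as in [11],
$$\beta>\kappa:=\sum_{i=1}^n\frac{\|Q_i\|^2}{4\alpha_i}+\frac1{4\alpha_{n+1}}.$$
Write $D:=\operatorname{diag}(\alpha_1I,\dots,\alpha_nI)$, $\hat\alpha:=\alpha_{n+1}$ and $\bar\alpha:=\max_{i\le n+1}\alpha_i$. For $d=(d_1,d_2,d_3)\in\mathcal H\times\mathcal G\times\mathcal G$, put
$$\Phi(d):=\langle Dd_1,d_1\rangle+\hat\alpha\|d_2\|^2+\beta^{-1}\langle d_3,\,d_3+d_2-Qd_1\rangle.$$
The Cauchy–Schwarz inequality gives $\|d_2-Qd_1\|^2\le4\kappa(\langle Dd_1,d_1\rangle+\hat\alpha\|d_2\|^2)$. Hence

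$$m\|d\|^2\le\Phi(d)\le M\|d\|^2,\qquad 0<m\le\bar\alpha, \tag{13}$$

with $m=(1-\sqrt{\kappa/\beta})\min\{\alpha_1,\dots,\alpha_{n+1},1/\beta\}$ and $M=2\max\{\bar\alpha,1/\beta\}$. Any other constants satisfying (13) may be used.

**Algorithm 1.** Splitting with increasing scaling factors

Step 0. Choose $\alpha_i$ and $\beta$ as above, $\theta\in(0,2)$, and

$$0<\tau\le\frac{\theta m}{\bar\alpha^2}\min\Big\{\frac{\mu}{2(1+\|Q\|^2)},\ \frac{(2-\theta)m}{32}\Big\}. \tag{14}$$

Choose $x^0$, $a^0\in A(x^0)$ and $y^0,u^0\in\mathcal G$. Set $k:=0$.

Step 1. With $s_k:=1+\tau k$, compute
$$\begin{aligned}
&\bar u^k=u^k-s_k(y^k-Qx^k+q)/\beta,\\
&(s_kD+\bar A)(\bar x^k)\ni s_kDx^k-a^k-Q^*\bar u^k,\\
&(s_k\hat\alpha I+B)(\bar y^k)\ni s_k\hat\alpha y^k+\bar u^k.
\end{aligned}$$
Put $d^k:=(x^k-\bar x^k,\ y^k-\bar y^k,\ \bar y^k-Q\bar x^k+q)$ and $\gamma_k:=\theta\Phi(d^k)/\|d^k\|^2$. If $d^k=0$, put $\gamma_k:=\theta m$.

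Step 2. Compute
$$\begin{aligned}
&(s_kD+A)(x^{k+1})\ni s_kDx^k+a^k-s_k\gamma_kd_1^k,\\
&a^{k+1}=s_kD(x^k-x^{k+1})+a^k-s_k\gamma_kd_1^k,\\
&y^{k+1}=y^k-\gamma_kd_2^k/\hat\alpha,\qquad u^{k+1}=u^k-s_k\gamma_kd_3^k.
\end{aligned}$$
Increase $k$ by one and return to Step 1.

The resolvents of $\bar A$ and $A$ decouple over the blocks. The choice $s_k\equiv1$ would give [11, Algorithm 1]. We measure the starting point by
$$\rho_0:=\|(Dx^0+a^0,\ \hat\alpha(y^0+q),\ u^0)\|.$$
One resolvent of $A$ produces a starting point with $\rho_0=0$.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C$, depending only on $\mu$, $\|Q\|$ and the scalar parameters, such that the following hold for all $k\ge1$.*

*(a) Without further assumptions, $\|x^k-x(k^2)\|\le C(\rho_0+K(k^2))/k$.*

*(b) If $E_1(K;1)<\infty$, then $\|x^k-x^\dagger\|\le C\big(\rho_0/k+E_1(K;k^2)\big)$.*

*(c) For (3) with $h\not\equiv+\infty$, the sequence $\{x^k\}$ converges strongly to the minimizer $x^*$, and $\|x^k-x^*\|\le C\big(\rho_0/k+E_2(K;k^2)\big)$.*

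These bounds cannot be improved, even for two operators and even on solvable problems. Fix an infinite-dimensional $\mathcal H$. Let $\mathcal P_1(\psi)$ be the class of solvable problems (2) in which $\bar A$ is $1$-strongly monotone and $K\le\psi$. Let $\mathcal P_2(\psi)$ be its subclass in which both operators are subdifferentials. Let $\mathcal R_j(\psi,N)$ be the infimum, over resolvent methods making $N$ calls, of the worst-case distance on $\mathcal P_j(\psi)$ between the output and the solution.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every gauge $\psi$, every $N\ge3$ and $j=1,2$,*
$$c\,E_j(\psi;N^2)\le\mathcal R_j(\psi,N)\le C\,E_j(\psi;N^2).$$
*Infinite values are allowed. Algorithm 1 attains the upper bounds with parameters independent of $\psi$, $N$ and $j$.*

For $\psi(t)=t^\nu$ with $0\le\nu<1/2$, both rates are $N^{2\nu-1}$. They separate near $\sqrt t$. For $\psi(t)=\sqrt t/(2p+\log t)^p$ with $p>1$, they are $(\log N)^{1-p}$ and $(\log N)^{1/2-p}$.

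The last theorem concerns convergence on each individual problem, with no uniform rate. A method *succeeds* on a class of systems (1) if its outputs converge weakly on every member, and the limit is a solution whenever there is one. Thus we impose no particular notion of generalized solution. On a class of problems (3), success means weak convergence to a minimizer.

**Theorem 3.** *Let $\psi$ be a gauge, and consider only problems with $K=O(\psi)$. A successful resolvent method exists*

*(a) for all such systems (1) if and only if $\psi$ is bounded;*

*(b) for those satisfying Assumption 1 with $\mu=1$ if and only if $E_1(\psi;1)<\infty$;*

*(c) for such problems (3) with $h\not\equiv+\infty$ and $\operatorname{dom}\bar f$ bounded if and only if $E_2(\psi;1)<\infty$.*

*Necessity already holds for feasible two-operator problems, in $\mathbb R^3$ for (a) and (b), and in $\mathbb R^2$ for (c).*

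Part (a) makes Dong's description precise. For merely monotone systems, solvability cannot be relaxed to any unbounded gauge, whatever the method. Part (b) shows that strong monotonicity changes the answer.

## 4. Strong convergence

In this section, we prove Theorem 1 by comparing the iterates with an arbitrary point of the graph of $T$. The letter $C$ denotes constants of the kind described in that theorem.

**Lemma 4.** *Let Assumption 1 hold, and let $r\in T(z)$ with $z=(\hat x,\hat a,\hat u)$. Then*
$$\|x^k-\hat x\|\le\frac Ck\big(\rho_0+\|z\|+k^2\|r\|\big),\qquad k\ge1.$$

**Proof.** Put $\hat y:=Q\hat x-q+r_3$. Fix $k\ge0$, omit it where possible, and write
$$\Delta x:=x-\hat x-r_2,\quad\Delta a:=a-\hat a,\quad\Delta y:=y-\hat y,\quad\Delta u:=u-\hat u,\quad e:=\bar x-\hat x.$$
Then

$$\Delta x=e+d_1-r_2,\qquad \bar y-\hat y=\Delta y-d_2=Qe+d_3-r_3,\qquad u-\bar u=\frac s\beta(d_3+d_2-Qd_1). \tag{15}$$

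For $\sigma>0$, let $W_k(\sigma):=(\sigma D\Delta x+\Delta a,\ \sigma\hat\alpha\Delta y,\ \Delta u)$. We have

$$\|W_k(\sigma)\|^2=\sigma^2\big(\|D\Delta x\|^2+\hat\alpha^2\|\Delta y\|^2\big)+2\sigma\langle D\Delta x,\Delta a\rangle+\|\Delta a\|^2+\|\Delta u\|^2. \tag{16}$$

With $P:=\langle\Delta x,\Delta a\rangle$, monotonicity of each $A_i$ gives $0\le\langle D\Delta x,\Delta a\rangle\le\bar\alpha P$. So every term of (16) is nonnegative.

Put $W:=W_k(s)$ and $R_k:=\|W_k(s-\tau)\|$. Since $\tau\le1/32$ by (14), we have $R_k\le\|W\|\le2R_k$. Step 2 says that $R_{k+1}=\|W-s\gamma d\|$.

We first estimate the decrease produced by one iteration. By Step 1, (5) and the monotonicity properties of $\bar A$ and $B$,
$$\begin{aligned}
\langle e,\ sDd_1-\Delta a-Q^*(\bar u-\hat u)-r_1\rangle&\ge\mu\|e\|^2,\\
\langle\bar y-\hat y,\ s\hat\alpha d_2+\bar u-\hat u\rangle&\ge0.
\end{aligned}$$
Adding these inequalities and using (15), we get
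$$\langle W,d\rangle\ge s\Phi(d)+\mu\|e\|^2+P+\mathcal E,$$
where
$$\mathcal E:=\langle r_1,e\rangle+\langle r_2,\Delta a-sDd_1\rangle+\langle r_3,\Delta u-(u-\bar u)\rangle.$$
By (15) and (16), $|\mathcal E|\le C\|r\|(R_k+s\|d\|+\|r\|)$. Moreover, $\gamma\|d\|^2=\theta\Phi(d)$ and $\theta m\le\gamma\le\theta M$. Therefore

$$R_{k+1}^2\le\|W\|^2-\theta(2-\theta)m^2s^2\|d\|^2-2\theta ms(\mu\|e\|^2+P)+2\theta Ms|\mathcal E|. \tag{17}$$

Next we estimate the cost of increasing the scaling factors. By (15),
$$\|\Delta x\|^2+\|\Delta y\|^2\le2(1+\|Q\|^2)\|e\|^2+8\|d\|^2+8\|r\|^2.$$
Hence (16) and (14) give
$$\begin{aligned}
\|W\|^2-R_k^2&\le4s\tau\bar\alpha^2(1+\|Q\|^2)\|e\|^2+2\tau\bar\alpha P+16s\tau\bar\alpha^2(\|d\|^2+\|r\|^2)\\
&\le2\theta ms(\mu\|e\|^2+P)+\tfrac12\theta(2-\theta)m^2s^2(\|d\|^2+\|r\|^2).
\end{aligned}$$
Insert this into (17). By Young's inequality, the remaining negative multiple of $s^2\|d\|^2$ absorbs the term $Cs^2\|r\|\|d\|$ coming from $\mathcal E$. We obtain
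$$R_{k+1}^2\le R_k^2+Cs_k\|r\|R_k+Cs_k^2\|r\|^2,$$
and so $R_{k+1}\le R_k+Cs_k\|r\|$.

Since $\sum_{l<k}s_l\le k^2$ and $R_0\le\|W_0(1)\|\le\rho_0+C(\|z\|+\|r\|)$, it follows that
$$R_k\le C(\rho_0+\|z\|+k^2\|r\|),\qquad k\ge1.$$
Finally, (16) and $s_k-\tau\ge\tau k$ give $R_k\ge\tau k\,\|D(x^k-\hat x-r_2)\|$. □

**Proof of Theorem 1.** Apply Lemma 4 with $z=z(k^2)$ and $r=-z/k^2$. Since $\|z\|\le K(k^2)$, this gives (a). Parts (b) and (c) follow from (a), (7), and Lemmas 1 and 2. □

## 5. Optimality of the rates

In this section, we prove Theorem 2. For the lower bound, a two-dimensional operator encodes all the scales $t\ge N^2$ of the gauge. It is attached to the end of a chain of constraints that cannot be traversed in $N$ calls.

### 5.1. The upper bound

For (2), take $\mathcal G=\{0\}$, $\alpha_1=\alpha_2=\beta=\theta=m=M=1$, $\tau=1/32$ and $\rho_0=0$. Then $N$ calls allow $k=\lfloor(N-1)/2\rfloor\ge N/4$ iterations. A change of variables shows that $\sqrt t\,E_j(\psi;t)$ is nondecreasing. Hence $E_j(K;k^2)\le4E_j(\psi;N^2)$, and Theorem 1 applies.

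### 5.2. A two-dimensional operator

Use Lemma 3 with $t_0=N^2$, and fix an index $J\ge0$ of the sequence. Put
$$b:=2\sqrt NY_0,\qquad\eta_l:=b-\sqrt NY_l\quad(-1\le l\le J),$$
so that $\eta_{-1}=0$. We construct a maximal monotone $G$ on $\mathbb R^2$ with $0\in G(0)$ and

$$(v_l,-\xi_l)\in G(\eta_l,\xi_l)\quad(0\le l\le J),\qquad(v_*,-\xi_*)\in G(b,\xi_*). \tag{18}$$

Here $0\le v_l\le U_l/\sqrt N$ and $0\le\xi_l\le2U_l$, and $v_*,\xi_*$ obey the bounds for $l=J$.

*For $j=1$*, take $v_l=U_l/\sqrt N$, $\xi_l=\frac12\sum_{i=0}^l\varepsilon_i$ and $(v_*,\xi_*)=(v_J,\xi_J)$. The bounds hold because $\varepsilon_i\le U_i$. By (12), the origin and the points (18) form a monotone set. Let $G$ be a maximal monotone extension of it.

*For $j=2$*, let $\phi$ be the continuous convex function that vanishes on $(-\infty,0]$, has slope $U_l/\sqrt N$ on $[\eta_{l-1},\eta_l]$, and keeps its last slope beyond $\eta_J$. Put $\xi_*:=\sqrt{\phi(b)}$. Then
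$$\xi_*^2\ge\sum_{l=0}^JU_l(Y_{l-1}-Y_l)\ge\sum_{l=0}^J\varepsilon_l^2.$$
Let $G$ be the subdifferential of $(\eta,\xi)\mapsto\max\{0,\phi(\eta)-\xi_*\xi\}$. For $\eta\in[0,b]$, put $\xi=\phi(\eta)/\xi_*$ and $\lambda=\xi/\xi_*\in[0,1]$. Then $(\lambda\phi'_-(\eta),-\xi)\in G(\eta,\xi)$, and $\xi^2\le\phi(\eta)\le b\,\phi'_-(\eta)$. Since $bU_l/\sqrt N=2Y_0U_l\le2U_l^2$, this gives (18) with the required bounds.

By (11), the supremum of $\xi_*$ over $J$ is at least $E_j(\psi;N^2)/8$ in both cases.

### 5.3. The chain

Let $e_1,\dots,e_{2N+1}$ be orthonormal. In the rest of this section, subscripts of $x,\bar x,a$ denote coordinates along these vectors. Put
$$\bar A:=I+\mathcal N_L,\qquad L:=\{x:x_{2i-1}=x_{2i},\ 1\le i\le N\}.$$
Let $A$ be the direct sum of the following operators:

- $\mathcal N_{\{b\}}$ on the coordinate $x_1$;
- the normal cone operator of the diagonal on each pair $(x_{2i},x_{2i+1})$, $1\le i<N$;
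- $G$ on $(x_{2N},x_{2N+1})$;
- zero on the orthogonal complement.

Both operators are maximal monotone, and both are subdifferentials when $j=2$.

To estimate $K$, let $(v,-\xi)\in G(b-Y,\xi)$ with $0\le Y\le b$ and $v,\xi\ge0$. Put $h_i:=b-iY/N$ and
$$x_{2i-1}=h_{i-1},\qquad x_{2i}=\bar x_{2i-1}=\bar x_{2i}=h_i\quad(1\le i\le N),\qquad x_{2N+1}=\bar x_{2N+1}=\xi.$$
Define $a$ by $a_{2N+1}=-\xi$, $a_{2N}=v$, and the backward recursion
$$a_{2i-1}=-a_{2i}-2h_i,\qquad a_{2i-2}=-a_{2i-1}.$$
Then $a\in A(x)$ and $-a\in\bar A(\bar x)$, so $(0,x-\bar x)\in T(\bar x,a)$. Also $\|x-\bar x\|=Y/\sqrt N$, and $|a_i|\le v+2Nb$ for $i\le2N$. Hence

$$K(t)\le\sqrt{2N}\,(v+3Nb)+2\xi+tY/\sqrt N. \tag{19}$$

The last point in (18) has $Y=0$. So (2) is solvable, and its solution has coordinate $\xi_*$ along $e_{2N+1}$.

Since $N^{3/2}b=2U_0$, inserting (18) into (19) gives $K(t)\le14U_l+tY_l$ for $0\le l\le J$, and $K(t)\le14U_J$. By (10), $K(t)\le29\psi(t)$ for all $t\ge N^2$.

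For $1\le t\le N^2$, repeat the construction with $N'=\lceil\sqrt t\rceil$ in place of $N$, with $Y=b$ and $v=\xi=0$. Extend the vectors by zeros, which is allowed because $0\in G(0)$. This gives
$$K(t)\le6b\,(N')^{3/2}\le12b\sqrt{Nt}=24U_0\sqrt t/N\le24\psi(t).$$
Thus $K\le29\psi$ on $[1,\infty)$.

### 5.4. Choice of the orthonormal vectors

Suppose that $w$ is orthogonal to all $e_l$ with $l\ge i$. Every block of $A$ and $\mathcal N_L$, except the first block of $A$, has the origin in its graph. Consequently $(\alpha I+A)^{-1}(w)-w/\alpha$ and $(\alpha I+\bar A)^{-1}(w)-w/(\alpha+1)$ depend on the orthonormal system only through $e_1,\dots,e_i$.

When the method makes its $i$th call, with vector $w^i$, choose $e_i$ orthogonal to $e_1,\dots,e_{i-1},w^1,\dots,w^i$, and answer accordingly. After $N$ calls, choose the remaining vectors orthogonal to all these vectors and to the output. Every answer is correct for the resulting problem, and the error is at least $\xi_*$.

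Applying the construction to the gauge $\psi/29$ proves Theorem 2 with $c=1/232$. □

## 6. The weakest growth assumptions

In this section, we prove Theorem 3. Lemma 3 is used with $t_0=1$.

### 6.1. Sufficiency

In (a), the system is solvable by Lemma 1. The method of [7], applied to $\bar A$, $A\times B$ and $x\mapsto(x,Qx-q)$, converges weakly to a solution whenever one exists. In (b), we use Theorem 1(b).

In (c), put $\epsilon_k:=E_2(\psi;k)$, so that $\epsilon_k\to0$ and $\epsilon_k\ge\psi(1)/\sqrt k$. Let $(x^k,b^k,c^k)$ minimize $F_k+\frac{\epsilon_k}2\|x\|^2$. Comparison with $(x^*,0,0)$ gives
$$V(k)+\tfrac{\epsilon_k}2\|x^k\|^2\le F_k(x^k,b^k,c^k)+\tfrac{\epsilon_k}2\|x^k\|^2\le h^*+\tfrac12(\epsilon_k+1/k)\|x^*\|^2.$$
By Lemma 2(b), $h^*-V(k)\le C\epsilon_k^2$, so $\limsup\|x^k\|\le\|x^*\|$. By Lemma 2(a), all weak cluster points are minimizers. Since $x^*$ has least norm, $x^k\to x^*$ strongly.

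After $b$ and $c$ are eliminated, $x^k$ minimizes the sum of $\bar f$ and a smooth strongly convex function whose gradient is available from resolvent calls. The forward–backward iteration for this problem is a contraction with known ratio. It therefore finds $x^k$ within $1/k$ after finitely many calls.

### 6.2. Necessity in (a) and (b)

Let $\mu=0$ and $\psi$ be unbounded, or let $\mu=1$ and $E_1(\psi;1)=\infty$. Normalize $\psi(1)=1/2$, so that $U_lY_l\le1/4$. Put $\lambda_l:=1$ if $\mu=0$, and $\lambda_l:=\varepsilon_l/2$ if $\mu=1$. In both cases $\sum\lambda_l=\infty$.

Write $x=(\xi,y)\in\mathbb R\times\mathbb R^2$ and fix $\bar A:=\mu I+\mathcal N_{[0,3]\times\{0\}}$. We build the graph of $A$ while answering the calls.

For $p=(x,a)$ and $p'=(x',a')$, put $[p,p']:=\langle x-x',a-a'\rangle$, and let $y(p)$ be the $\mathbb R^2$ part of $x$. A finite set is *strict* if $[p,p']>0$ for all distinct members. Define
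$$p_\circ:=((0,0),(-3,0)),\qquad P(\xi,y,u):=((\xi,y),(-\mu\xi,-u))\quad(1\le\xi\le2).$$
If $P(\xi,y,u)$ belongs to the graph of $A$, then

$$K(t)\le4+\|u\|+t\|y\|. \tag{20}$$

A *record* is a strict set $\mathcal S\ni p_\circ$ with $0\notin\operatorname{conv}\{y(p):p\in\mathcal S,\ p\ne p_\circ\}$. Equivalently, some unit vector $e\in\mathbb R^2$ satisfies $\langle y(p),e\rangle>0$ for all these $p$.

We use the Debrunner–Flor theorem [10] in the following form. If $\{(x_i,s_i)\}$ is a finite monotone set and $\Psi$ is continuous, then some $x'\in\operatorname{conv}\{x_i\}$ satisfies $\langle x'-x_i,\Psi(x')-s_i\rangle\ge0$ for all $i$.

**Lemma 5.** *Let $\mathcal S$ be a record, let $\mathcal V$ be a finite set of points with $y=0$, and let $\mathcal S\cup\mathcal V=\{(x_i,a_i)\}$ be strict. Let $\alpha>0$ and $w\ne\alpha x_i+a_i$ for all $i$. Then there is $p=(x,w-\alpha x)$ such that $\mathcal S\cup\{p\}$ is a record and $\mathcal S\cup\mathcal V\cup\{p\}$ is strict.*

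**Proof.** For small $\sigma>0$, the set $\{(x_i,a_i-\sigma x_i)\}$ is monotone. With $\Psi(x)=w-(\alpha+\sigma)x$, we obtain $x'=(\xi',y')\in\operatorname{conv}\{x_i\}$ such that the functions $\chi_i(x):=\langle x-x_i,w-\alpha x-a_i\rangle$ satisfy $\chi_i(x')\ge\sigma\|x'-x_i\|^2$.

The $x_i$ are distinct, so at most one $\chi_i(x')$ vanishes. For that index, $\nabla\chi_i(x')=w-\alpha x_i-a_i\ne0$. Hence there is an open half-space of directions $v$ such that all $\chi_i(x'+\epsilon v)$ are positive for small $\epsilon>0$.

The convex cone $\Gamma$ generated by $\{y(p):p\in\mathcal S\}$ is closed, contains $y'$, and contains no line. The closure of the half-space contains a plane, whose projection onto $\mathbb R^2$ contains a line. So we can choose $v$ whose $\mathbb R^2$ part lies outside $-\Gamma$. The same is then true of $x:=x'+\epsilon v$, which preserves the record property. □

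We proceed in stages. Each stage starts with a record $\mathcal S$, a number $\bar t\ge1$ and a point $P^*=P(\xi^*,0,u^*)$, where $\xi^*\in\{1,2\}$, such that:

- $\mathcal S\cup\{P^*\}$ is strict and $\|u^*\|\le2\psi(\bar t)$;
- each $t\in[1,\bar t)$ is *covered*, meaning that some $P(\xi,y,u)\in\mathcal S$ has $\|u\|+t\|y\|\le4\psi(t)$.

Initially $\mathcal S=\{p_\circ\}$, $\bar t=1$ and $P^*=P(1,0,0)$.

*First part of a stage: forcing an output near $\xi^*$.* Take $e$ for the current record, and put
$$P^\pm:=\big((\xi^*\pm\tfrac14,0),(-\mu\xi^*\pm\tfrac14,-\Lambda e)\big),\qquad\mathcal V:=\{P^*,P^+,P^-\}.$$
The set $\mathcal V\cup\{p_\circ\}$ is strict. For the other $p\in\mathcal S$, we have $[P^\pm,p]=\Lambda\langle y(p),e\rangle+O(1)$. So $\mathcal S\cup\mathcal V$ is strict for large $\Lambda$.

Consider the $k$th call $(\alpha,w)$ to $A$ in this stage. If $w=\alpha x+a$ for some $(x,a)\in\mathcal S$, return $x$. Otherwise, if this equation holds for a point of $\mathcal V$, perturb the last two coordinates of its $a$ by a nonzero amount of norm at most $2^{-k}\psi(1)$, preserving strictness. Then answer by Lemma 5 and enlarge the record. Stop at the first new output whose first coordinate is within $1/3$ of $\xi^*$.

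Such an output must occur. Otherwise the points of $\mathcal V$ converge, and their limits together with all the records form a monotone set. For a maximal monotone extension $A$, all answers are correct and $(\xi^*,0)$ solves (2). At a solution with $\xi>\xi^*+1/4$, some $a\in A(\xi,0)$ would have first coordinate at most $-\mu\xi^*$, contradicting monotonicity with the limit of $P^+$. In the same way, $P^-$ excludes $\xi<\xi^*-1/4$. This problem is solvable, so it belongs to the class, and a successful method would eventually produce the required output.

*Second part of a stage: moving the solution.* Discard $\mathcal V$, but remember the current $u^*$, which satisfies $\|u^*\|\le3\psi(\bar t)$. Take $e$ for the current record, and let $i$ be large. Since $\sum\lambda_l=\infty$, there are $j>i$ and $\xi_i,\dots,\xi_j\in[1,2]$ with
$$\xi_i=\xi^*,\qquad\xi_j=3-\xi^*,\qquad|\xi_l-\xi_{l-1}|\le\lambda_l.$$
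Put
$$P_l:=P\big(\xi_l,\,Y_le,\,u^*+(U_l-U_i)e\big)\quad(i\le l\le j),\qquad P^{**}:=P\big(\xi_j,\,0,\,u^*+(2U_j-U_i)e\big).$$

These points form a strict set by (12). Their pairings with $p_\circ$ are at least $2-Y_i\|u^*\|-1/4$. For any other $p\in\mathcal S$, we have $[P_i,p]\to[P^*,p]>0$ as $i\to\infty$. Once $Y_i\le\frac12\langle y(p),e\rangle$, the remaining new points have pairing with $p$ at least $\frac12U_i\langle y(p),e\rangle-C$, where $C$ is independent of $i,j,l$. So, for large $i$, the set $\mathcal S':=\mathcal S\cup\{P_i,\dots,P_j\}$ is a record and $\mathcal S'\cup\{P^{**}\}$ is strict.

Require also $t_i\ge\bar t$ and $U_i\ge\|u^*\|$. Then $P_i$ covers $[\bar t,t_i]$. The $u$ component of $P_l$ has norm at most $U_l$, so $P_l$ covers $[t_{l-1},t_l]$ by (10). That of $P^{**}$ has norm at most $2\psi(t_j)$. Thus the next stage can start from $\mathcal S'$, $t_j$ and $P^{**}$.

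Finally, let $A$ be a maximal monotone extension of the union of all records. Then $0\in\operatorname{dom}\bar A\cap\operatorname{dom}A$. Since $\bar t\to\infty$, (20) gives $K\le4+4\psi=O(\psi)$. The first coordinates of the outputs come within $1/3$ of both $1$ and $2$ infinitely often, so the method does not succeed.

### 6.3. Necessity in (c)

Let $E_2(\psi;1)=\infty$. Define $\omega:=Y_0$ on $[0,U_0)$ and $\omega:=Y_l$ on $[U_l,U_{l+1})$. Then $\omega$ decreases to zero, and $\int_0^\infty\omega\ge\sum\varepsilon_l^2=\infty$ by (11).

Call a pair $(\sigma_0,\sigma_1)$ of functions on $[0,\infty)$ *admissible* if both are positive, nonincreasing, integrable and at most $\omega$. Put $\phi_i(u):=\int_0^u\sigma_i$. Let $\bar f$ be the indicator function of $[0,1]\times\{0\}\subset\mathbb R^2$, and let
$$f(\xi,y):=\sup_{u\ge0}\{(1-\xi)\phi_0(u)+\xi\phi_1(u)-uy\}\quad(0\le\xi\le1),$$
with $f=+\infty$ for other $\xi$. Then $h(\xi,0)=(1-\xi)\phi_0(\infty)+\xi\phi_1(\infty)$ on $[0,1]$.

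If $i\in\{0,1\}$ minimizes $\phi_i(U_l)$, then $(0,-U_l)\in\partial f(i,\sigma_i(U_l))$. Hence $K(t)\le1+U_l+tY_l$, and $K=O(\psi)$ by (10).

Every point of $\operatorname{dom}\partial f$ has $y>0$. Indeed, $f=+\infty$ for $y<0$. Moreover, for any $v\ge0$, the choice $y=(1-\xi)\sigma_0(v)+\xi\sigma_1(v)$ gives $f(\xi,y)<f(\xi,0)-vy$, which excludes subgradients at $y=0$.

Start with an admissible pair with $\phi_0(\infty)\ne\phi_1(\infty)$. At stage $j$, let $\phi_i(\infty)$ be the smaller value, so that $(i,0)$ is the unique minimizer. Run a supposedly successful method until a new output lies within $1/3$ of $(i,0)$. All answers for $\partial f$ so far lie in some region $y>\epsilon>0$.

Choose $b_j\ge j$, larger than its predecessors, with $\sigma_0(b_j),\sigma_1(b_j)\le\epsilon$. Any admissible pair agreeing with the present one on $[0,b_j]$ gives the same $f$ on that region, and hence the same answers. Replace $\sigma_i$ by $\min\{\sigma_i(b_j),\omega\}$ on an interval $(b_j,b']$. This increases $\sigma_i$ and preserves admissibility. Since $\int\omega=\infty$, we can choose $b'$ so that $\phi_i(\infty)=\phi_{1-i}(\infty)+2^{-j}$.

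The larger of the two integrals grows by $2^{-j}$ at stage $j$. So the limiting pair is admissible by monotone convergence. On the limiting problem, the outputs come within $1/3$ of both endpoints infinitely often. This contradiction completes the proof of Theorem 3. □

## 7. Special cases

In this section, we specialize Theorem 1.

### 7.1. Solvable systems

If Assumption 1 holds and (1) has a solution $x^*$, then $K$ is bounded. So $\|x^k-x^*\|=O(1/k)$ for all positive $\alpha_i$ and all $\theta\in(0,2)$. For (2), Algorithm 1 is the relaxed Douglas–Rachford method with scaling factors $\alpha_1(1+\tau k)$.

### 7.2. Variational inequalities without multipliers

Let $F$ be Lipschitz continuous and strongly monotone on $\mathcal H$. Let $X\subset\mathcal H$ and $\mathcal C\subset\mathcal G$ be closed and convex, and suppose that $Z:=\{x\in X:Qx-q\in\mathcal C\}$ is nonempty. Let $x^*$ solve the variational inequality for $F$ on $Z$. Apply Algorithm 1 with $n=1$, $\bar A=F$, $A=\mathcal N_X$ and $B=\mathcal N_{\mathcal C}$.

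**Corollary 1.** *(a) Suppose that $\operatorname{dist}(x,Z)=O(\operatorname{dist}(Qx-q,\mathcal C)^\nu)$ on each bounded subset of $X$, with a fixed $\nu\in(0,1]$. Then*
$$\|x^k-x^*\|=O(k^{-\nu/(2-\nu)}).$$

*(b) Let $\mathcal G=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, and let $\mathcal C=\{y\le0\}$. Suppose that $Q$ is bounded into $C^{0,\sigma}(\bar\Omega)$ for some $\sigma\in(0,1]$, that $q\in C^{0,\sigma}(\bar\Omega)$, and that $Qx^\circ-q\le-\epsilon<0$ for some $x^\circ\in X$. Then*
$$\|x^k-x^*\|=O(k^{-\sigma/(\sigma+d)}).$$

**Proof.** For $t\ge1$, let $x$ solve $0\in F(x)+\mathcal N_X(x)+Q^*u$, where $u=t(I-P_{\mathcal C})(Qx-q)$. For every $x'\in Z$,

$$\|u\|^2/t\le\langle u,Q(x-x')\rangle\le\langle F(x),x'-x\rangle. \tag{21}$$

By strong monotonicity, $x$ is bounded uniformly in $t$. Since $(0,0,-u/t)\in T(x,-F(x)-Q^*u,u)$, we get $K(t)\le C(1+\|u\|)$.

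In (a), take $x'=P_Zx$ in (21). This gives $\|u\|^2/t\le C(\|u\|/t)^\nu$, so $K(t)=O(t^{(1-\nu)/(2-\nu)})$.

In (b), take $x'=x^\circ$. This gives $\|u\|_{L^1}\le C$. The function $v=u/t=(Qx-q)_+$ is bounded in $C^{0,\sigma}$. It is therefore at least $\|v\|_\infty/2$ on a set of measure at least $c\|v\|_\infty^{d/\sigma}$. Thus $\|v\|_\infty\le Ct^{-\sigma/(\sigma+d)}$, and
$$\|u\|^2\le t\|v\|_\infty\|u\|_{L^1}\le Ct^{d/(\sigma+d)}.$$

In both cases, Theorem 1(b) gives the stated rate toward $x^\dagger$. By (5) and $z(t)/t\to0$, we have $x^\dagger\in Z$. By (8), $\langle x'-x^\dagger,F(x')\rangle\ge0$ on $Z$. Minty's lemma yields $x^\dagger=x^*$. □

The error bound in (a) holds for every feasible linear matrix inequality in finite dimensions [22]. Part (b) covers pointwise state constraints directly in function space. Its interpolation estimate follows the path analysis of Hintermüller, Schiela and Wollner [14].

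## 8. Relations to other splitting methods

In this section, we identify the closest earlier results and the ideas we have borrowed.

*Acceleration.* Linearly increasing parameters under strong monotonicity were used by Chambolle and Pock [8], Boţ, Csetnek, Heinrich and Hendrich [4], and Davis and Yin [9]. Their $O(1/k)$ bounds assume a Kuhn–Tucker point, and thus correspond to bounded $K$. Lemma 4 combines this device with Dong's separation inequality and adaptive step length, and it holds at every point of the graph of $T$.

*Missing multipliers.* Ryu, Liu and Yin [21] proved results on Douglas–Rachford objective values under strong duality in finite dimensions. Jiao, Jin, Lu and Wang [15] proved convergence of an alternating direction method without multipliers for strongly convex linear inverse problems. Malitsky [17] treated affine constraints for the primal–dual hybrid gradient method. These works concern minimization. Theorem 1 also covers operators that are not subdifferentials, and Theorem 2 shows that these have a different optimal rate.

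*Generalized solutions.* Defining solutions by regularization goes back to Brezis, Crandall and Pazy [6] and to the variational sum of Attouch, Baillon and Théra [2]. The function (4) is a nonlinear Peetre functional, in the spirit of the interpolation classes of D. Brézis [5]. The integral $E_1$ and the summation in Lemma 1(b) have a linear counterpart in the work of Maxwell and Woodroofe on Markov chains [18].

*Lower bounds.* For linear equations, optimal power rates under source conditions are classical [12,19]. Ouyang and Xu [20] gave lower bounds for bilinear saddle-point problems. The adaptive choice of orthogonal vectors in Section 5.4 is standard [19], and distributing a chain between two proximal oracles follows Woodworth and Srebro [23]. The additional ingredient here is the operator $G$, which accumulates all the remaining scales and produces the two integrals. We are not aware of earlier matching bounds of this form, or of the thresholds in Theorem 3.

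## 9. Conclusions

For strongly monotone systems with known modulus, Dong's method with linearly increasing scaling factors does not need a Kuhn–Tucker point. It converges whenever $E_1(K;1)$ is finite, and on every feasible strongly convex problem. On each gauge class in infinite dimensions, its error is optimal among deterministic resolvent methods up to a constant. When $E_1(\psi;1)$ diverges, no such method succeeds on the whole strongly monotone class. Without strong monotonicity, only bounded gauges are admissible for general inclusions, while the threshold for feasible convex problems with bounded domain is $E_2(\psi;1)<\infty$. We have not treated randomized methods or an unknown modulus, and we report no numerical experiments.

## References

[1] J.H. Alcantara, M.N. Dao, A. Takeda, A splitting framework for composite semimonotone inclusions, arXiv:2608.16609, 2026.

[2] H. Attouch, J.-B. Baillon, M. Théra, Variational sum of monotone operators, J. Convex Anal. 1 (1994) 1–29.

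[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.

[4] R.I. Boţ, E.R. Csetnek, A. Heinrich, C. Hendrich, On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems, Math. Program. 150 (2015) 251–279.

[5] D. Brézis, Classes d'interpolation associées à un opérateur monotone, C. R. Acad. Sci. Paris Sér. A 276 (1973) 1553–1556.

[6] H. Brezis, M.G. Crandall, A. Pazy, Perturbations of nonlinear maximal monotone sets in Banach space, Comm. Pure Appl. Math. 23 (1970) 123–144.

[7] L.M. Briceño-Arias, P.L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, SIAM J. Optim. 21 (2011) 1230–1250.

[8] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

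[9] D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017) 829–858.

[10] H. Debrunner, P. Flor, Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964) 445–447.

[11] Y. Dong, A new splitting method for systems of monotone inclusions in Hilbert spaces, Math. Comput. Simulation 203 (2023) 518–537.

[12] H.W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996.

[13] H. He, D. Han, A distributed Douglas–Rachford splitting method for multi-block convex minimization problems, Adv. Comput. Math. 42 (2016) 27–53.

[14] M. Hintermüller, A. Schiela, W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control, SIAM J. Optim. 24 (2014) 108–126.

[15] Y. Jiao, Q. Jin, X. Lu, W. Wang, Alternating direction method of multipliers for linear inverse problems, SIAM J. Numer. Anal. 54 (2016) 2114–2137.

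[16] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[17] Y. Malitsky, The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems, arXiv:1706.02602.

[18] M. Maxwell, M. Woodroofe, Central limit theorems for additive functionals of Markov chains, Ann. Probab. 28 (2000) 713–724.

[19] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[20] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

[21] E.K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, Comput. Optim. Appl. 74 (2019) 747–778.

[22] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

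[23] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.
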